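# The Noise Threshold for Variance Reduction in Smooth Separable NMF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth separable nonnegative matrix factorization (SSNMF) assumes that each basis vector appears at least $p$ times among the data points. Its appeal is that averaging these pure points divides the error by $\sqrt p$. Pan, Leplat, Ng and Gillis proved that their convex model delivers this gain when the noise is small enough for it to identify every pure point. We ask how much Gaussian noise the gain can survive when any algorithm is allowed, and we find a sharp threshold. Let $\kappa$ bound the heights of the simplex from below, and let $\beta$ bound the abundances in the mixed points. The critical standard deviation is
$$\sigma^*=c^*(\beta)\,\frac{\kappa(1-\beta)}{\sqrt{\log p}},\qquad \frac\pi2\le c^*(\beta)<1.702 .$$
Below it, an aggregation with signed weights matches the average of the true pure points to first order. This remains true at more than four times the noise level at which identifying those points becomes impossible. Above it, every estimator loses a power of $p$, and the exact exponent is the value of an obstacle problem in the complex plane. At a fixed noise level, the optimal error is $\rho^{-(1+o(1))\log p/\log\log p}$, with an explicit $\rho$ that depends only on $\beta$.

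## 1 Introduction

Given a data matrix $M\in\mathbb R^{m\times n}$ and a rank $r$, nonnegative matrix factorization (NMF) looks for $r$ basis vectors, the columns of $W$, and nonnegative weights $H$ with $M\approx WH$. The problem becomes tractable under separability, that is, when each basis vector appears among the data points [2, 3]. In hyperspectral unmixing, this means that every material has a pure pixel.

An image usually contains many pure pixels of each material. Smooth separable NMF (SSNMF) exploits this by aggregating several columns of $M$ for each column of $W$ [4, 5]. Pan, Leplat, Ng and Gillis [1] gave a convex model that identifies all pure columns when the mixed columns have abundances at most $\beta<1$ and the noise is small. They observed that, under Gaussian noise, averaging $p$ pure columns then divides the error by $\sqrt p$.

The noise allowed by their theorem, however, shrinks at least as fast as $1/p$. The guarantee therefore disappears just when averaging should help most. This raises the question studied here: *up to what noise level can an algorithm do as well as if it had been told which columns are pure, and what happens beyond that level?*

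**Contribution and outline.** Write the noise level as $\sigma=b\kappa/\sqrt{\log p}$. We prove the following.

1. The optimal worst-case error is $p^{-a(b)+o(1)}$, where $a(b)$ is the value of an extremal problem for subharmonic functions (Theorem 1).
2. There is a threshold $b^*$ between $\frac\pi2(1-\beta)$ and $1.702(1-\beta)$. For $b<b^*$, the full variance reduction is attainable, including its constant. For $b>b^*$, we have $a(b)<1/2$ (Theorem 2).
3. For fixed $\sigma$, the optimal error decreases more slowly than any power of $p$ and faster than any power of $\log p$. We find its logarithm to first order (Theorem 3).

Section 2 describes the model and earlier guarantees. Section 3 introduces the extremal problem and locates its threshold. Section 4 presents the estimator, and Section 5 proves the matching upper and lower bounds.

**Notation.** The $j$th column of $M$ is $M(:,j)$, the $t$th unit vector is $e_t$, and $\|\cdot\|$ is the Euclidean norm. We write $Z$ for a standard real Gaussian variable and $\zeta$ for a complex one with density $\pi^{-1}e^{-|z|^2}$. The density of $sZ$ is $\varphi_s$. Constants $C$ do not depend on $p$ and may change from line to line. The symbols $O_P$ and $o_P$ denote bounds in probability that hold uniformly over the model. For standard facts on subharmonic functions, see [12].

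## 2 Smooth Separable NMF under Gaussian Noise

**Assumption 1.** We observe $M=WH+N$, where:

- the columns of $W\in\mathbb R^{m\times r}$ lie in the unit ball, and each is at distance at least $\kappa$ from the affine hull of the others;
- $H\in\mathbb R_+^{r\times n}$ is column stochastic, each set $\mathcal S_t=\{j: H(:,j)=e_t\}$ has $p_t\ge p$ elements, and all entries of the remaining columns are at most $\beta$;
- the entries of $N$ are independent $\mathcal N(0,\sigma^2)$ variables.

This is the setting of [1, Corollary 1], specialized to simplices and with the conditioning measured by their Euclidean heights. The mixed columns are otherwise arbitrary. The condition on $\kappa$ says that, for each $t$, some affine function with gradient of norm at most $1/\kappa$ equals $1$ at $W(:,t)$ and $0$ at the other columns.

We fix $m\ge r\ge3$, $\kappa\in(0,\frac12]$, $\beta\in[\frac12,1)$ and an integer $K>r$. We let $n=Kp$ and $p\to\infty$. Estimators may use these parameters and $\sigma$. Throughout,
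$$L=\log p,\qquad s=\sigma/\kappa,\qquad b=s\sqrt L,\qquad \gamma=1-\beta,\qquad I=[0,\beta].$$
Let $\mathrm{err}(\hat W,W)$ be $\max_t\|\hat W(:,t)-W(:,t)\|$, minimized over permutations of the columns. The *optimal error* $\mathcal E(p,\sigma)$ is the infimum of the numbers $x$ for which some estimator satisfies $\mathbb P(\mathrm{err}(\hat W,W)>x)\le\frac14$ for all $(W,H)$ in Assumption 1.

### 2.1 The oracle average and earlier guarantees

If the sets $\mathcal S_t$ were known, one would use the *oracle average*
$$\bar W(:,t)=\frac1{p_t}\sum_{j\in\mathcal S_t}M(:,j),$$
whose error is $O_P(\sigma/\sqrt p)$.

Theorem 4 of [1] recovers the sets $\mathcal S_t$ when all columns of $N$ have $\ell_1$ norm below a constant divided by $(\max_tp_t)^2\sum_t1/p_t$. This denominator is at least $rp$, so the theorem requires $\sigma=O(1/(p\sqrt{\log p}))$.

Other guarantees do not use the margin $1-\beta$ and give no polynomial gain in $p$. With our parameters fixed, subset smoothing has the error bound $O(\sigma)$ for small $\sigma$ [4]. Pseudo-point successive projection has the bound $O(\sigma\sqrt{\log\log n})$ when $\sigma\sqrt{\log n}\to0$ [6]. At fixed noise, Brunel, Klusowski and Yang [7] estimate a convex body from noisy uniform samples with error $O(\log\log n/\sqrt{\log n})$.

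The closest statistical work is that of Carpentier, Delattre, Roquain and Verzelen [8]. They estimate the smallest mean of $n$ unit-variance Gaussian variables when a fixed fraction of the variables share it. This is a one-dimensional version of our problem with no margin, and its optimal error is of order $(\log n)^{-3/2}$.

### 2.2 Gaussian noise and entire functions

Our estimator rests on unbiased estimates of analytic functions of a Gaussian mean, a technique also used in [8, 10]. The following lemma is the classical isometry of Bargmann [9].

**Lemma 1.** *Let $G$ be entire and real on $\mathbb R$, with*
$$\sup_z|G(z)|\,e^{-\theta|z|^2/(2s^2)}<\infty\quad\text{for some }\theta<1.\tag{1}$$
*Let $0<s'\le s$ and $g(x)=\mathbb E\,G(x+is'Z)$. Then, for every real $u$,*
$$\mathbb E\,g(u+s'Z)=G(u),\qquad \mathbb E\,g(u+s'Z)^2\le\mathbb E|G(u+s\zeta)|^2 .$$
*The same holds for the pair $g',G'$.*

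*Proof.* Write $G(u+z)=\sum c_kz^k$. By (1) and Cauchy's estimates, we may integrate this series term by term. This gives $g(u+s'x)=\sum c_ks'^k\mathrm{He}_k(x)$, where $\mathrm{He}_k(x)=\mathbb E(x+iZ)^k$ is the $k$th Hermite polynomial. By orthogonality, the mean is $c_0$ and the second moment is
$$\sum c_k^2\,k!\,s'^{2k}\le\sum c_k^2\,k!\,s^{2k}=\mathbb E|G(u+s\zeta)|^2 .$$
Finally, $G'$ also satisfies (1), and $g'(x)=\mathbb E\,G'(x+is'Z)$. ∎

## 3 An Extremal Problem and its Threshold

The abundance $H(t,j)$ equals $1$ for $j\in\mathcal S_t$ and lies in $I$ otherwise. We therefore want a function $G$ that is much larger at $1$ than on $I$. Normalize it so that $|G|\le1$ on $I$. By Lemma 1, the sampling error is comparable to the bias if $|G(z)|$ is at most about $\sqrt p\,e^{d(z)^2/(2s^2)}$, where
$$d(z)=\mathrm{dist}\big(z,\;I\cup\{1\}\big).$$
Passing to the subharmonic function $\log|G|/L$ suggests the following definition.

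### 3.1 The exponent

Let $\psi=d^2/(2b^2)$. Call a subharmonic function $v$ on $\mathbb C$ *admissible* if
$$v\le0\ \text{ on } I,\qquad v\le\tfrac12+\psi\ \text{ on }\mathbb C .$$
Define
$$a(b)=\sup\{v(1): v\text{ admissible}\},\qquad b^*=\sup\{b: a(b)=\tfrac12\}.\tag{2}$$
Both also depend on $\beta$. The function $a$ is nonincreasing and at most $\frac12$.

Let $\Gamma(z)=\log|w+\sqrt{w^2-1}|\ge0$, with $w=2z/\beta-1$, be the Green function of $I$. It is continuous and subharmonic on $\mathbb C$, zero on $I$ and harmonic elsewhere. Moreover,
$$\Gamma(1)=\log\rho,\qquad \rho=\frac{1+\sqrt{1-\beta}}{1-\sqrt{1-\beta}} .$$

**Lemma 2.** *There is a largest admissible function $V_b$, so $a(b)=V_b(1)$. It satisfies $V_b\ge\Gamma/(2\log(9+8b))$ and, for every $T>0$,*
$$V_b\le\frac{1+e^{2T}/b^2}{2T}\,\Gamma\quad\text{on }\{\Gamma\le T\}.\tag{3}$$
*In particular, $a(b)>0$, and $a(b)\sim\log\rho/(2\log b)$ as $b\to\infty$.*

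*Proof.* On the ellipse $\{\Gamma=T\}$ we have $d(z)\le|z-\beta/2|\le e^T$. The maximum principle on $\{0<\Gamma<T\}$ thus gives (3) for every admissible function.

The upper semicontinuous regularization of their supremum is subharmonic. It inherits the continuous upper bounds (3) and $\frac12+\psi$, so it is admissible. This is $V_b$.

For the lower bound, note that
$$\Gamma\le\log(1+2|w|)\le\log(9+8d)\le(1+d^2/b^2)\log(9+8b).$$
Hence $\Gamma/(2\log(9+8b))$ is admissible. The asymptotic formula follows by taking $T=\log(\theta b)$ in (3), with $\theta>0$ arbitrarily small. ∎

### 3.2 The threshold

**Lemma 3.** *For every $\beta\in[\frac12,1)$,*
$$\frac\pi2\le\frac{b^*}{1-\beta}\le\sqrt{\frac{20-8\sqrt2}{3}}<1.702 .$$

*Proof. Lower bound.* We use the classical device of an outer function with prescribed modulus. For $\operatorname{Re}w\ge0$, let
$$\Phi(w)=\int_0^w\Big(\frac2\pi\arctan\frac xb-1\Big)x\,dx .$$
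This function is analytic in the open half-plane and continuous up to its boundary. Near zero, $\Phi(w)=-w^2/2+O(|w|^3)$. Near infinity, $\Phi'(w)=-2b/\pi+O(|w|^{-2})$, so $\Phi(w)+2bw/\pi$ is bounded. The real part of $\arctan(i\xi/b)$ is $0$ for $|\xi|<b$ and $\pi/2$ for $|\xi|>b$. Therefore
$$\operatorname{Re}\Phi(i\xi)=\tfrac12\min(\xi^2,b^2).$$

Consider the entire functions
$$F_k(z)=\frac1\pi\int_{-b}^{b}e^{k(i\xi(z-1)-\Phi(i\xi))}\frac{d\xi}{(1+i\xi)^2}.$$
They have three properties.

- We have $|F_k(z)|\le e^{k(\operatorname{Im}z)^2/2}\le e^{kd(z)^2/2}$.
- For real $z\le1-2b/\pi$, the function $e^{k(w(z-1)-\Phi(w))}$ is bounded in the right half-plane. By Cauchy's theorem, the integral over all $\xi\in\mathbb R$ vanishes. Estimating the part $|\xi|>b$ gives $|F_k(z)|\le e^{-kb^2/2}$.
- The substitution $\xi=x/\sqrt k$ and dominated convergence give $F_k(1)\sim\sqrt{2/(\pi k)}$.

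If $b\le\pi\gamma/2$, the functions $\frac12+\log|F_k|/(kb^2)$ are thus admissible, and their values at $1$ tend to $\frac12$. Hence $a(b)=\frac12$.

*Upper bound.* Suppose $a(b)=\frac12$. Put $A=b^2/(2\gamma^2)$ and $v(z)=2A\,(V_b(\beta+\gamma z)-\frac12)$. Since $\gamma\le\beta$,
$$v(1)=0,\qquad v\le-A\text{ on }[-1,0],\qquad v(z)\le\tfrac12\mathrm{dist}(z,[-1,0]\cup\{1\})^2 .$$
At $z=e^{2i\vartheta}$, with $x=|\sin\vartheta|$, the last bound is
$$q(x)=\begin{cases}2x^2,& x\le1/2,\\ 1/2,&1/2\le x\le1/\sqrt2,\\ 2x^2(1-x^2),&x\ge1/\sqrt2.\end{cases}$$

We bound the subharmonic function $v(w^2)$ by its Poisson integral on the right half of the unit disc. Let $P_w(\vartheta)=(1-w^2)/(1-2w\cos\vartheta+w^2)$. For $0<w<1$, we obtain
$$v(w^2)\le-A\Big(1-\frac4\pi\arctan w\Big)+\frac1{2\pi}\int_{-\pi/2}^{\pi/2}q(|\sin\vartheta|)\big(P_w(\vartheta)-P_w(\pi-\vartheta)\big)\,d\vartheta .$$
Divide by $1-w$ and let $w\to1$. The difference of kernels, divided by $1-w$, tends to $2\cos\vartheta/\sin^2\vartheta$. Dominated convergence applies because $q(x)\le2x^2$. The right-hand side therefore tends to $\frac2\pi(J-A)$, where
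$$J=\int_0^1\frac{q(x)}{x^2}\,dx=\frac{10-4\sqrt2}3 .$$

Assume $A>J$. Then $v(x)\le-c(1-x)$ for some $c>0$ and all $x<1$ close to $1$. In the disc of radius $\eta$ about $1$, the slit $[1-\eta,1-\eta/2]$ has harmonic measure $c_0>0$ at the center, independently of $\eta$. Hence
$$0=v(1)\le\eta^2/2-c_0c\,\eta/2,$$
which is false for small $\eta$. Thus $A\le J$, that is, $b\le\gamma\sqrt{2J}$. ∎

## 4 A Two-step Estimator

In this section, $\sigma$ may vary with $p$ but stays bounded.

**Step 1 - Compute a rough simplex.** A fixed accuracy is enough. We use the corrected maximum of [7] to estimate the support function.

**Lemma 4.** *For every $\delta>0$, there is an estimator $\tilde W$ with $\mathbb P(\mathrm{err}(\tilde W,W)\le\kappa\delta)\to1$ uniformly. It takes values in a finite set, independent of $p$, of matrices satisfying the first item of Assumption 1.*

*Proof.* These matrices form a compact set $\mathcal W$. The support function $h_W(y)=\max_ty^\top W(:,t)$ determines $W$ up to permutation. By compactness, there is $\eta>0$ such that $|h_W-h_{W'}|\le5\eta$ on the unit sphere implies $\mathrm{err}(W',W)\le\kappa\delta$. Take finite $\eta$-nets of $\mathcal W$ and of the sphere.

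Let $\hat h(y)=\max_jy^\top M(:,j)-\sigma\sqrt{2L}$. The maximum of $p$, or of $Kp$, independent standard Gaussian variables is $\sqrt{2L}+o_P(1)$. Use the pure columns of a maximizing vertex for a lower bound, and all columns for an upper bound. This gives $\hat h(y)=h_W(y)+o_P(1)$ for each unit vector $y$.

Choose $\tilde W$ in the first net to minimize the largest value of $|h_{\tilde W}-\hat h|$ on the second. With probability tending to one, $|h_{\tilde W}-h_W|\le3\eta$ on that net. Both functions are $1$-Lipschitz, so they differ by at most $5\eta$ on the sphere. ∎

**Step 2 - Aggregate with signed weights.** Fix $t$. Let $\lambda$ be an affine function equal to $1$ at $\tilde W(:,t)$ and $0$ at the other columns of $\tilde W$, with gradient $y$ of smallest norm. Then $\|y\|\le1/\kappa$. Put $Y_j=\lambda(M(:,j))$. Given $G$, define $g$ by Lemma 1 with $s'=\sigma\|y\|$, and return
$$\hat W(:,t)=\frac{\sum_j\big[g(Y_j)M(:,j)-\sigma^2g'(Y_j)\,y\big]}{\sum_jg(Y_j)} .\tag{4}$$
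The term in $g'$ is Stein's correction [13]. It removes the bias caused by letting the weights depend on the noise.

To say what we need from $G$, write
$$\|G\|_u^2=\mathbb E|G(u+s\zeta)|^2+\mathbb E|G'(u+s\zeta)|^2.$$
A function $G$ as in Lemma 1 is a *$(\delta,\tau)$-filter* if, for real $u$,
$$\begin{aligned}&|G(u)|\le\tau\ \text{ and }\ \|G\|_u\le\tau\sqrt p&&\text{when }\mathrm{dist}(u,I)\le\delta,\\ &G(u)\ge\tfrac12\ \text{ and }\ \|G-1\|_u\le\tau\sqrt p&&\text{when }|u-1|\le\delta .\end{aligned}\tag{5}$$

**Lemma 5.** *Let $\delta$ be fixed, and let $G$ be a $(\delta,\tau)$-filter with $\tau\to0$. With probability tending to one, after a permutation of the columns,*
$$\hat W(:,t)-W(:,t)=\frac{\bar W(:,t)-W(:,t)+O_P(\tau)}{G(u^*)+O_P(\tau)},$$
*where $u^*=\lambda(W(:,t))\in[1-\delta,1+\delta]$.*

*Proof.* Since $\tilde W$ takes finitely many values, a union bound lets us treat it as a fixed matrix within $\kappa\delta$ of $W$. Then $u_j=\lambda(WH(:,j))$ is within $\delta$ of $H(t,j)$, and the $Y_j$ are independent $\mathcal N(u_j,s'^2)$ variables.

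Let $f_j=g-1$ for $j\in\mathcal S_t$, and $f_j=g$ otherwise. Lemma 1 and (5) give
$$\mathbb Ef_j(Y_j)^2+\mathbb Ef_j'(Y_j)^2\le\tau^2p.$$
The denominator of (4) therefore has mean $p_tG(u^*)+O(n\tau)$ and variance at most $n\tau^2p$.

Subtract $W(:,t)$ from (4). The numerator becomes $\sum_{j\in\mathcal S_t}N(:,j)+\sum_j(A_j+B_j)$, where
$$A_j=f_j(Y_j)\big(WH(:,j)-W(:,t)\big),\qquad B_j=f_j(Y_j)N(:,j)-\sigma^2f_j'(Y_j)\,y .$$
We have $A_j=0$ for $j\in\mathcal S_t$. For the other indices, $\|\mathbb EA_j\|\le2\tau$ and $\mathbb E\|A_j\|^2\le4\tau^2p$. Gaussian integration by parts gives $\mathbb EB_j=0$ and
$$\mathbb E\|B_j\|^2=m\sigma^2\,\mathbb Ef_j(Y_j)^2+\sigma^4\|y\|^2\,\mathbb Ef_j'(Y_j)^2\le C\tau^2p .$$
By independence, $\sum_j(A_j+B_j)=O_P(p\tau)$. It remains to divide the numerator and the denominator by $p_t$. ∎

## 5 Recovery Guarantees and their Optimality

The argument has three steps.

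- Lemma 6 modifies the extremal function so that it is controlled from below on an annulus around $1$.
- Lemma 7 turns the modified function into a filter.
- Lemma 8 shows that an estimator beating the exponent $a(b)$ would produce an admissible function larger than $V_b$.

### 5.1 Construction of the filter

Here $b$ is fixed and $s=b/\sqrt L$. We treat two cases together.

- **(A)** A number $\alpha$ with $0<\alpha<a(b)$ is given.
- **(B)** We have $b<b^*$, and we seek some $\alpha>\frac12$.

**Lemma 6.** *In either case, there are $\eta\in(0,\gamma/2)$, $\theta\in(0,1)$, $c>0$ and a subharmonic function $\omega$ on $\mathbb C$ such that*
$$\omega\ge0\ \text{ on }\{\eta/2\le|z-1|\le\eta\},\qquad\omega(1)<0,\qquad\omega<-\alpha\ \text{ on }I,$$
$$\omega\le\tfrac12-\alpha-c+\theta\psi\ \text{ on }\mathbb C .$$
*In case (B), $\alpha=\frac12+\eta^2/(32b^2)$.*

*Proof.* Write $a=a(b)$ and $q_u(z)=|z-u|^2/(2b^2)$, so that $\psi=\min_{u\in I\cup\{1\}}q_u$.

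In case (A), let $U_1=V_b-\frac12$. In case (B), pick $b_1\in(b,b^*)$ and let $U_1=(b_1/b)^2(V_{b_1}-\frac12)$. In both cases,
$$U_1\le\psi,\qquad U_1(1)=a-\tfrac12,\qquad U_1\le-A\text{ on }I,$$
where $A=\frac12$ in case (A) and $A>\frac12$ in case (B).

We first create some slack. The function
$$U_0(z)=\frac{(\operatorname{Im}z)^2-\max(0,1-\operatorname{Re}z)^2}{2b^2}$$
is subharmonic, vanishes at $1$ and is negative on $I$. It satisfies $U_0\le q_1$, and $U_0\le q_u-\gamma^2/(4b^2)$ for $u\in I$. For $\mu\in(0,1)$, let $U=(1-\mu)U_1+\mu U_0$ and
$$U^*(z)=\max_{|\xi|\le\eta}\big[U(z-\xi)+q_1(z)-q_1(z-\xi)\big].$$
The term added to $U(z-\xi)$ is affine in $z$, and the bracket is jointly upper semicontinuous. Hence $U^*$ is subharmonic. For small $\eta$, we claim that
$$U^*\le\psi,\qquad U^*\ge a-\tfrac12+q_1\ \text{ on }\{|z-1|\le\eta\},\qquad U^*<-(1-\mu)A\ \text{ on }I .$$

For the first claim, $U\le q_1$ gives $U^*\le q_1$. For $u\in I$, the function $q_u-q_1$ is affine with slope at most $1/b^2$. Thus $U^*\le q_u+\eta/b^2-\mu\gamma^2/(4b^2)\le q_u$ for small $\eta$. The second claim follows by taking $\xi=z-1$. The third follows by upper semicontinuity, since $U<-(1-\mu)A$ on the compact set $I$.

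In case (B), choose $\mu$ and $\theta\in(\frac12,1)$ with $\theta(1-\mu)A\ge\frac12$. Since $a=\frac12$, the function $\omega=\theta U^*-2c$, with $c=\eta^2/(32b^2)$, has all the required properties.

In case (A), choose $\mu$ and $\theta_0\in(0,1)$ with $\theta_0(1-\mu)/2>\frac12-(a-\alpha)$, and let
$$\omega=\theta_0U^*+\tfrac12-a+\epsilon\log(2|z-1|/\eta).$$
This is nonnegative on the annulus and equals $-\infty$ at $1$. The logarithm is at most $C(1+\psi)$. For small $\epsilon>0$, the two upper bounds therefore hold with $\theta=\theta_0+C\epsilon<1$ and $c=(a-\alpha)/2$. ∎

We now use Hörmander's theorem [11, Theorem 4.4.2] in one variable: *if $\phi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\phi}<\infty$, then $\bar\partial h=f$ has a solution with*
$$\int|h|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\phi}.$$
Correcting a cutoff function in this way is the standard construction of holomorphic peak functions.

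**Lemma 7.** *In either case, there is $\delta>0$ such that a $(\delta,Cp^{-\alpha})$-filter $G$ exists for all large $p$. Moreover, $G\to1$ uniformly on $[1-\delta,1+\delta]$.*

*Proof.* Let $\chi:\mathbb C\to[0,1]$ be smooth, equal to $1$ for $|z-1|\le\eta/2$ and to $0$ for $|z-1|\ge\eta$. Apply Hörmander's theorem with $f=\bar\partial\chi$ and $\phi=2L\omega$. Since $\omega\ge0$ on the support of $f$,
$$\int|h|^2p^{-2\omega}(1+|z|^2)^{-2}\le C .$$
The function $G=\chi-h$ is entire.

Put $\theta_1=(1+\theta)/2$. Choose $\delta\le\eta/8$ so small that:

- $\omega<-\alpha$ within distance $2\delta$ of $I$;
- $\omega$ is below a negative constant within distance $2\delta$ of $1$;
- $\theta(x+2\delta)^2\le\theta_1x^2+2b^2c$ for all $x\ge0$.

Let $D_z$ be the disc of radius $\delta$ about $z$. The value and derivative at $z$ of an analytic function are bounded by a constant times its $L^2$ norm on $D_z$. Hence, for $\ell\in\{0,1\}$,
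$$|G(z)-\ell|+|G'(z)|\le C\sup_{D_z}|\chi-\ell|+C(1+|z|^2)\,p^{\sup_{D_z}\omega}.\tag{6}$$

Let $u$ be real and within $\delta$ of $I$, with $\ell=0$, or within $\delta$ of $1$, with $\ell=1$. The first term in (6) vanishes when $|z-u|\le\eta/4$. Taking $z=u$ gives $|G(u)|\le Cp^{-\alpha}$ when $\ell=0$, and $G(u)\to1$ uniformly when $\ell=1$.

On $D_z$ we have $d\le|z-u|+2\delta$. The second term in (6) is thus at most
$$C(1+|z|^2)\,p^{1/2-\alpha}\,e^{\theta_1|z-u|^2/(2s^2)} .$$
Set $z=u+s\zeta$, square and take expectations. Since $\theta_1<1$,
$$\|G-\ell\|_u^2\le C\,\mathbb P(|s\zeta|>\eta/4)+Cp^{1-2\alpha}=Cp^{-\eta^2/(16b^2)}+Cp^{1-2\alpha}\le Cp^{1-2\alpha}.$$
The same pointwise bound gives (1). Finally, replace $G(z)$ by $\frac12\big(G(z)+\overline{G(\bar z)}\big)$. This makes $G$ real on $\mathbb R$ and preserves these conclusions. ∎

### 5.2 A lower bound for all estimators

The next proof uses the duality between two-point lower bounds and linear estimators; see [14, 15].

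**Lemma 8.** *Suppose that either $b$ or $\sigma$ is fixed. For every $\theta\in(0,1)$ and all large $p$,*
$$\mathcal E(p,\sigma)\ge\frac{\kappa\theta}{20\Lambda},\qquad\text{where }\ \log\Lambda=(1+\theta)L\max_{|z-1|\le\theta}V_b(z).$$

*Proof.* Let $\Delta=\theta/(10\Lambda)$, which is at most $\frac1{10}$. We write $\delta_u$ for the point mass at $u$ and $\mathcal U$ for the uniform distribution on $I$.

*Two close mixtures.* Let $f=(\delta_1+\mathcal U)*\varphi_s$. We claim that there are probability measures $\nu_0,\nu_1$ on $I$ for which
$$D=(4\delta_{1+\Delta}-4\delta_1+\nu_1-\nu_0)*\varphi_s\quad\text{satisfies}\quad\int D^2/f\le\frac1n.\tag{7}$$

Suppose not. The functions $D$ form a convex subset of the Hilbert space $L^2(1/f)$, at distance at least $n^{-1/2}$ from zero. By separation, there is a real function $g$ with $\int g^2f=1$ and $\int gD\ge n^{-1/2}$ for all such $D$. Define the entire functions
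$$G(z)=\int g(x)\varphi_s(x-z)\,dx,\qquad F=\frac{G-G(0)}{n^{-1/2}+\max_IG-\min_IG}.$$
Then $|F|\le1$ on $I$. Placing $\nu_0$ at a maximizer and $\nu_1$ at a minimizer of $G$ on $I$ gives
$$F(1+\Delta)-F(1)\ge\tfrac14.\tag{8}$$

For real $u$, let $Q(u)=\int g(x)^2\varphi_s(x-u)\,dx$. The Cauchy–Schwarz inequality gives
$$|G(z)|^2\le Q(u)\,e^{|z-u|^2/s^2}.$$
We have $Q(1)\le1$ and $\int_IQ\le1$. So every subinterval of $I$ of length $s_0=\min(s,\frac12)$ contains a point where $Q\le1/s_0$. Consequently,
$$|F(z)|\le2\sqrt{n/s_0}\;e^{(d(z)+s)^2/(2s^2)} .$$

Now $(d+s)^2\le(1+\theta)d^2+(1+1/\theta)s^2$, and $\log(n/s_0)=L+o(L)$. For large $p$, the function $\log|F|/((1+\theta)L)$ is therefore admissible, and hence at most $V_b$. Thus $|F|\le\Lambda$ on $\{|z-1|\le\theta\}$. Cauchy's estimate gives $|F'|\le2\Lambda/\theta$ on $[1,1+\Delta]$. Then $F(1+\Delta)-F(1)\le\frac15$, contradicting (8). This proves (7).

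*Two close factorizations.* For $i=0,1$, let
$$W_i(:,1)=\tfrac12(e_2+e_3)+\kappa_ie_1,\qquad W_i(:,t)=e_t\quad(t\ge2),$$
where $\kappa_0=\kappa$ and $\kappa_1=\kappa(1+\Delta)$. The columns lie in the unit ball. Their barycentric coordinates are $x_1/\kappa_i$ for $t=1$, then $x_t-x_1/(2\kappa_i)$ for $t=2,3$, and $x_t$ for $t\ge4$. All gradients have norm at most $1/\kappa$, so both matrices satisfy Assumption 1. Also, $\mathrm{err}(W_0,W_1)=\kappa\Delta$.

Under hypothesis $i$, take $p$ pure columns for each $t\ge2$. Let the other noiseless columns, of which there are at least $2p$, be $\frac12(e_2+e_3)+\kappa u_je_1$. The $u_j$ are drawn independently from
$$\mu_i=\tfrac23\delta_{\kappa_i/\kappa}+\tfrac16\,\mathcal U+\tfrac16\nu_i .$$
With probability tending to one, at least $p$ of these columns equal $W_i(:,1)$. The others have abundances $(u,\frac{1-u}2,\frac{1-u}2,0,\dots,0)$ with $u\in I$, all at most $\beta$.

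The two hypotheses differ only in the first coordinates of these columns. After division by $\kappa$, these coordinates are independent with density $f_i=\mu_i*\varphi_s$. Since $f_0\ge f/6$ and $f_1-f_0=D/6$, (7) gives $\chi^2(f_1\|f_0)\le1/(6n)$. The total variation distance between the two laws of $M$ is thus at most $\frac12\sqrt{e^{1/6}-1}<\frac14$.

If $\mathcal E(p,\sigma)<\kappa\Delta/2$, some estimator would identify $i$ with probability at least $\frac34-o(1)$ under each hypothesis. This would force a distance of at least $\frac12-o(1)$, a contradiction. ∎

### 5.3 Main results

**Theorem 1 (the exponent).** *Let $b>0$ be fixed and $\sigma=b\kappa/\sqrt{\log p}$. Then*
$$\mathcal E(p,\sigma)=p^{-a(b)+o(1)},$$
*with $a(b)$ defined by (2).*

*Proof.* Let $0<\alpha<a(b)$. By Lemma 7 in case (A) and Lemma 5, the estimator (4) has error $O_P(p^{-\alpha})$. For the converse, let $\theta\to0$ in Lemma 8. By upper semicontinuity, $\max_{|z-1|\le\theta}V_b$ tends to $V_b(1)=a(b)$. ∎

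**Theorem 2 (the threshold).** *Let $b>0$ be fixed and $\sigma=b\kappa/\sqrt{\log p}$. The number $b^*$ depends only on $\beta$, satisfies*
$$\tfrac\pi2(1-\beta)\le b^*<1.702\,(1-\beta),$$
*and has the following properties.*

1. *If $b<b^*$, there is an estimator of the form (4) with*
$$\mathrm{err}(\hat W,\bar W)=o_P(\sigma/\sqrt p).$$
*In particular, after a permutation, $\sqrt{p_t}\,(\hat W(:,t)-W(:,t))/\sigma$ converges in law to $\mathcal N(0,I_m)$ for every $t$.*
2. *If $b>b^*$, there is $c>0$ such that $\mathcal E(p,\sigma)\ge p^{-1/2+c}$ for all large $p$.*

*Proof.* The bounds on $b^*$ are Lemma 3.

If $b<b^*$, use the filter of Lemma 7 in case (B). Since $\alpha>\frac12$, we have $\tau=Cp^{-\alpha}=o(\sigma/\sqrt p)$, and $G(u^*)\to1$. Lemma 5 and $\bar W-W=O_P(\sigma/\sqrt p)$ give the first claim.

If $b>b^*$, then $a(b)<\frac12$, and Theorem 1 gives the second. ∎

**Theorem 3 (fixed noise).** *For every fixed $\sigma>0$,*
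$$\log\frac1{\mathcal E(p,\sigma)}\sim\frac{\log p}{\log\log p}\;\log\frac{1+\sqrt{1-\beta}}{1-\sqrt{1-\beta}} .$$

*Proof.* For the lower bound on the error, $b=s\sqrt L$ tends to infinity. Take $T=\log(\theta b)=\frac12\log L+O(1)$ in (3). In Lemma 8, this gives
$$\log\Lambda\le(1+\theta)(1+\theta^2)(1+o(1))\frac L{\log L}\max_{|z-1|\le\theta}\Gamma(z).$$
Let $\theta\to0$, and recall that $\Gamma(1)=\log\rho$.

For the upper bound we use a Chebyshev polynomial $T_k$, as in [8]. Fix $0<\delta<\gamma/2$, and let $\ell$ be the increasing affine map from $[-\delta,\beta+\delta]$ onto $[-1,1]$. Set
$$k=\lfloor L/\log L\rfloor,\qquad G=\frac{T_k\circ\ell}{T_k(\ell(1-\delta))},\qquad\tau=\frac2{T_k(\ell(1-\delta))}.$$
Both $|T_k(z)|$ and $|T_k'(z)|$ are at most $(3+2|z|)^k$, and $\mathbb E|\zeta|^{2k}=k!$. For $|u|\le2$ and large $p$, it follows that
$$\|T_k\circ\ell\|_u^2\le(Ck)^k\le L^k\le p.$$
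Moreover, $|T_k|\le1$ on $[-1,1]$, $T_k$ increases on $[1,\infty)$, and $\tau\sqrt p\to\infty$. So $G$ is a $(\delta,\tau)$-filter, and Lemma 5 gives the error $O_P(\tau)$.

Finally, $\log(1/\tau)\sim k\operatorname{arccosh}\ell(1-\delta)$, and $\operatorname{arccosh}\ell(1-\delta)\to\operatorname{arccosh}(2/\beta-1)=\log\rho$ as $\delta\to0$. ∎

### 5.4 Discussion on the guarantees

**Variance reduction does not require identification.** Take the matrix $W_0$ from Lemma 8, and suppose that it is known. Besides $p$ pure columns per vertex, include $p$ columns that independently have $u_j=1$ or $u_j=\beta$ with equal probability. The best rule misclassifies each of them independently with probability
$$\mathbb P\big(Z>\gamma/(2s)\big)=p^{-\gamma^2/(8b^2)+o(1)}.$$
Exact identification of the pure columns is therefore impossible when $b>\gamma/\sqrt8$, whatever the model or postprocessing. The threshold $b^*$ is at least $\pi\sqrt2>4.4$ times larger. It exceeds the noise level covered by [1] by a factor of order at least $p$.

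**Form and cost of the estimator.** The filter does not depend on the data, and it can be taken to be a polynomial of degree $O(\log p)$. Indeed, Lemma 7 gives $|G(z)|\le p^Ce^{\theta|z|^2/(2s^2)}$ for some $\theta<1$. Choose $x>1$ with $\theta x^2<1$. By Cauchy's estimates, the Taylor remainder after degree $k$ is at most $Cx^{-k}p^Ce^{\theta x^2|z|^2/(2s^2)}$. This is negligible in (5) when $k$ is a large multiple of $\log p$.

The conditions (5) are convex in the coefficients of this polynomial. Once it is chosen, (4) costs $O(n(m+\log p))$ arithmetic operations per basis vector. The finite search in Step 1 does not grow with $p$, but it is exponential in $m$ and $r$.

## 6 Conclusion

Under Gaussian noise, the variance reduction promised by smooth separability has a sharp threshold. It is fully available below $\sigma^*=b^*\kappa/\sqrt{\log p}$, well past the point where the pure columns can be identified. Above the threshold, the optimal error is $p^{-a(b)+o(1)}$ with $0<a(b)<\frac12$. At fixed noise, no polynomial gain remains.

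The results are asymptotic, with $m$, $r$ and $n/p$ fixed and $\sigma$ known, and we have not tested the estimator numerically. The threshold is characterized exactly by (2) and located within $9\%$ by Lemma 3, but we have no closed form for it. The analysis of Step 2 needs only a rough initial simplex, so it would be natural to try it in place of the averaging step of existing SSNMF algorithms.
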